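# On robust lot sizing problems with storage venting: complexity and approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a production plan is fixed in advance and the storage must absorb every realization of the demand, robust lot sizing is known to reduce to deterministic lot sizing. We ask what happens if the product that does not fit into the storage can be vented, as is done with surplus heat. We allow proportional storage losses, and we assume nonnegative unit and setup costs, free storage and venting, and no upper bound on the production. With two nonnegative demand scenarios, a constant storage capacity and no minimum production level, the problem is solvable in polynomial time. Under the same conditions, it is NP-hard for three scenarios and for Γ-robustness with Γ = 2, and strongly NP-hard for an arbitrary number of scenarios. Our main result is a polynomial time approximation scheme for every uncertainty set that admits polynomial time linear optimization. Unless P = NP, no fully polynomial scheme exists.

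## 1 Introduction

A heat and power cogeneration plant commits to its production before the heat demand is known, and relies on a tank to absorb the forecast error. Coniglio, Koster, and Spiekermann [CKS16] model this as robust lot sizing with first stage production and second stage storage. They prove that the problem is equivalent to a deterministic one with modified demands and a smaller tank. The capacity they subtract is a reserve against overflow.

Their model treats an overflow as being just as unacceptable as a shortage. Surplus heat, however, can be released through a cooler, and this option matters. Take an initially empty, lossless tank of size 1 and the demand scenarios (0,0) and (1,1). The second scenario forces a total production of at least 2, which overflows in the first, so no robust plan exists. If the overflow can be vented, the plan (1,1) is feasible.

We therefore ask whether the reduction to a deterministic problem survives venting and, if not, how well the problem can still be solved. We assume that storage and venting are free, that unit and setup costs are nonnegative, and that production has no upper bound. The answer has three parts.

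- Two nonnegative scenarios can be handled in polynomial time if there is no minimum production level and the storage capacity is constant (Theorem 1).
- Three scenarios, or a budget Γ = 2, make the problem NP-hard, and arbitrarily many scenarios make it strongly NP-hard (Theorem 2). On these instances, the deterministic problem and the robust problem without venting are both polynomial.
- There is a polynomial time approximation scheme (PTAS) whenever linear functions can be optimized over the uncertainty set in polynomial time (Theorem 3). It allows losses, time dependent storage bounds and minimum production levels, and it needs no bound on the ratios between costs or demands.

Section 2 reviews the literature. Section 3 introduces the model and studies its complexity, and Section 4 develops the approximation scheme. Section 5 returns to cogeneration, and Section 6 lists what remains open.

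## 2 Previous work

### 2.1 Deterministic case

Lot sizing with storage bounds and no production bounds is polynomially solvable, as shown by Love [Lov73]; see also Atamtürk and Küçükyavuz [AK08]. Our two-scenario algorithm follows the extreme point approach of [Lov73]. With two bounded storages in series, NP-hard cases appear [PKP16].

### 2.2 Uncertain case

Bertsimas and Thiele [BT06] reduce an inventory problem with backlogging and Γ-robust demands [BS04] to a deterministic one. The reduction of [CKS16] covers storage bounds, losses and general uncertainty sets. It is extended in [CKS18], where the production may also react to the demand through affine rules. We are not aware of complexity or approximation results for a fixed plan with venting as the recourse.

### 2.3 Covering problems

We will see that venting leads to covering constraints on intervals of periods. Once lot sizes are discretized, this is a column-restricted covering program. The general methods for such programs, due to Chakrabarty, Grant, and Könemann [CGK10] and Chan et al. [CGKS12], give constant factors at best. The recent PTAS of Alimi et al. [AMPR26] concerns a different interval problem, a maximization under a cardinality budget.

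Our dynamic program uses two known devices: splitting at a largest entry, as in Cartesian trees [Vui80], and passing approximate profiles to subproblems, as in the quasi-polynomial scheme of Bansal et al. [BCES06] for unsplittable flow. The new ingredient is a structural result which makes profiles of constant size sufficient.

## 3 Robust lot sizing with venting

### 3.1 Problem formulation

Let $T=\{1,\dots,n\}$. Each period $t$ has a conservation factor $\alpha_t\in(0,1]$, storage bounds $0\le \underline U_t\le\overline U_t$, a minimum production level $\underline Q_t\ge0$, a unit cost $a_t\ge0$ and a setup cost $b_t\ge0$. The initial storage is $u_0$, and we put $\underline U_0=\overline U_0=u_0$. All data are rational.

The production $q$ and the setups $z$ are first stage variables. The storage $u$ and the vented amounts $w$ depend on the demand $d$, which ranges over an uncertainty set $D$:

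$$
\begin{aligned}
\text{(LS-VENT)}\quad\min\ &\sum_{t\in T}(a_tq_t+b_tz_t)\\
\text{s.t. }&\alpha_tu_{t-1}(d)+q_t=u_t(d)+d_t+w_t(d)&&\forall t\in T,\ d\in D\\
&\underline U_t\le u_t(d)\le\overline U_t,\quad w_t(d)\ge0&&\forall t\in T,\ d\in D\\
&(z_t=0,\ q_t=0)\ \text{ or }\ (z_t=1,\ q_t\ge\underline Q_t)&&\forall t\in T.
\end{aligned}
$$

Divide all quantities of period $t$ by $\prod_{k\le t}\alpha_k$, and multiply $a_t$ by the same number. This gives an equivalent instance without losses, so from now on $\alpha_t=1$. An *interval* is a set $[s,t]$ of consecutive periods, and $x(I)=\sum_{t\in I}x_t$. We also write $x[s,t]$ for $x([s,t])$.

**Proposition 1.** *A production vector $q\ge 0$ admits a feasible second stage if and only if*

$$q(I)\ \ge\ R_I:=\max_{d\in D}d(I)+\underline U_t-\overline U_{s-1}\qquad\text{for all }I=[s,t]\subseteq T.\tag{1}$$

*In that case, it suffices to vent only what does not fit into the storage.*

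*Proof.* Venting only the overflow gives $u_t=\min\{\overline U_t,\ u_{t-1}+q_t-d_t\}$. By induction, this trajectory is at least as high as any feasible one. Unrolling the recursion, as is classical in queueing theory [Lin52], yields

$$u_t=\min_{1\le s\le t+1}\{\overline U_{s-1}+q[s,t]-d[s,t]\}.$$

The term $s=t+1$ equals $\overline U_t\ge\underline U_t$. Requiring the other terms to be at least $\underline U_t$ for all $d\in D$ gives (1). □

This venting rule is causal. We call $R_I$ the *requirement* of $I$. All requirements are obtained by $O(n^2)$ linear optimizations over $D$.

### 3.2 Two scenarios

**Theorem 1.** *Let $D=\{d^1,d^2\}$ with $d^1,d^2\ge0$, and let $\underline Q=0$. Assume that the original data satisfy $\alpha_t\overline U_{t-1}\le\overline U_t$ for all $t\in T$, as is the case for a constant capacity $\overline U\ge u_0$. Then LS-VENT can be solved with $O(n^7)$ arithmetic operations.*

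*Proof.* After rescaling, $\overline U$ is nondecreasing. The cost is concave and nondecreasing in $q\ge0$, so some vertex $q$ of the polyhedron $P=\{q\ge0:(1)\}$ is optimal. Vent only the overflow. For $0\le t\le n$ and $k=1,2$, let $X_t=q[1,t]$, let $W^k_t$ be the total amount vented up to $t$ in scenario $k$, and let $Y^k_t=X_t-W^k_t$. The storage in scenario $k$ is $u^k_t=u_0+Y^k_t-d^k[1,t]$.

A *run* is a maximal interval of $\{0,\dots,n\}$ on which $X$ is constant. A *$k$-epoch* is a maximal interval on which $W^k$ is constant. Since demands are nonnegative and $\overline U$ is nondecreasing, an overflow in period $t$ implies $q_t>0$. Hence each run lies in one 1-epoch and in one 2-epoch.

Form a graph $\mathcal G$ by joining a run to the $k$-epoch containing it if $u^k_t\in\{\underline U_t,\overline U_t\}$ for some $t$ in the run. Every epoch starts with $u^k_t=\overline U_t$, so it has a neighbor. The run and the two epochs containing period 0 lie in one component.

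We claim that $\mathcal G$ is connected. Otherwise, take another component, and add the same number $\zeta$ to $X$ on its runs and to $W^k$ on its $k$-epochs. For small $|\zeta|$, the sequences $X,W^1,W^2$ remain nondecreasing. A value $u^k_t$ changes only if the run and the $k$-epoch containing $t$ are not adjacent, and then $u^k_t$ lies strictly between its bounds. Both signs of $\zeta$ thus give points of $P$. They differ from $q$ because the component contains a run. This contradicts $q$ being a vertex.

Next, the intersection graph of the epochs is a bipartite interval graph, hence a forest. Let $E$ be the 1-epoch and $F$ the 2-epoch containing a period $t$. A path from $E$ to $F$ in $\mathcal G$ induces a path in this forest, which must be the single edge $EF$. Therefore some run is adjacent to both $E$ and $F$. Define

$$\Theta^k=\{d^k[1,i]+\beta-u_0:\ 0\le i\le n,\ \beta\in\{\underline U_i,\overline U_i\}\}.$$

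On that run, $Y^1\in\Theta^1$ and $Y^2\in\Theta^2$. As $Y^1-Y^2=W^2-W^1$ is constant on $E\cap F$, we obtain $Y^1_t-Y^2_t\in\Theta^1-\Theta^2$. Moreover, the run containing $t$ has a neighbor, so $Y^k_t\in\Theta^k$ for at least one $k$. These two conditions leave $O(n^3)$ candidates for $(Y^1_t,Y^2_t)$.

Build a layered graph whose nodes in layer $t$ are the candidates that respect the storage bounds of period $t$. An arc from $Y$ in layer $t-1$ to $\tilde Y$ in layer $t$ is charged the cost of producing $\max\{0,\tilde Y^1-Y^1,\tilde Y^2-Y^2\}$. Every path from $(0,0)$ in layer 0 to layer $n$ is a feasible plan, and the trajectory of $q$ is a path that costs no more than $q$. A shortest path is therefore optimal, and there are $O(n^7)$ arcs. □

### 3.3 Hard cases

In a Γ-robust set, $|d_t-\bar d_t|\le\hat d_t$ for all $t$, and at most Γ demands differ from their nominal values $\bar d_t$.

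**Theorem 2.** *Let $\alpha_t=1$, $\underline Q_t=\underline U_t=0$ and $\overline U_t=u_0=U$ for all $t\in T$, and let all demands be nonnegative. Then LS-VENT is:*

*(a) strongly NP-hard for an explicit list of scenarios, even with time independent costs;*

*(b) NP-hard for three scenarios;*

*(c) NP-hard for Γ-robust sets with Γ = 2.*

*Proof.* We reduce from Independent Set and Subset Sum [GJ79]. In each construction, the horizon consists of *blocks* of three periods.

**(a)** Any positive requirements on a family of intervals can be realized. Let $U$ be the largest requirement. For each $I=[s,t]$ in the family, create a scenario with demand $U$ in period $s$ and an additional demand $R_I$ in period $t$. For this scenario, (1) is equivalent to $q(I)\ge R_I$.

Given a graph on $\{1,\dots,N\}$, create one block per vertex, with $a_t=N+1$ and $b_t=1$. In each block, require 1 in the first period, 1 in the last period, 2 in the first two periods, 2 in the last two, and 4 in the whole block. For each edge $v<v'$, require $4(v'-v)+1$ on the interval from the middle of block $v$ to the middle of block $v'$.

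Given an independent set $S$, produce $(2,0,2)$ in the blocks of $S$ and $(1,2,1)$ in the others. This is feasible and costs $4N(N+1)+3N-|S|$.

Conversely, for fixed setups the constraint matrix is an interval matrix, so some optimal plan is integral. It has at least $2N$ setups. If it produced more than $4N$ units, it would cost more than the plan for $S=\emptyset$. Hence it produces exactly 4 units in each block, and a block with no middle setup produces $(2,0,2)$. Two such blocks for adjacent vertices would violate the requirement of their edge. The optimum is thus $4N(N+1)+3N$ minus the independence number, and all numbers are polynomially bounded.

For (b) and (c), take positive integers $c_1,\dots,c_N$ with sum $C$, and a target $B\le C$. All unit costs are 1. For $S\subseteq\{1,\dots,N\}$, we use the identity

$$\max\{B,c(S)\}+\tfrac12\big(C-c(S)\big)=\tfrac12(B+C)+\tfrac12|c(S)-B|.\tag{2}$$

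**(b)** Let $U=2C$. Block $i\in\{1,\dots,N\}$ has setup costs $(0,c_i/2,0)$ and demands

$$d^1=(2U,c_i,0),\qquad d^2=(0,c_i,2U),\qquad d^3=(U,0,U).$$

In $d^3$, add $U$ to the first period of the horizon and $C+B$ to the last. Put $K=2NU+C+(B+C)/2$.

By (1), a feasible plan produces at least $U$ in each outer period of block $i$. It also produces at least $U+c_i$ in the first two periods of the block, and at least $U+c_i$ in the last two. So it produces at least $2U+c_i$ in the block, and at least $2U+2c_i$ if $i$ belongs to the set $S$ of blocks without a middle setup. Scenario $d^3$ gives $q(T)\ge2NU+C+B$. By (2), the cost is at least $K+|c(S)-B|/2$.

Conversely, let $c(S)=B$. Produce $(U+c_i,0,U+c_i)$ for $i\in S$ and $(U,c_i,U)$ otherwise, at total cost $K$. We check the three scenarios.

- Under $d^1$, the storage enters each block full, is empty after the second period, and is refilled in the third.
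- Under $d^2$, it is full after the first period, holds $U$ or $U-c_i$ after the second, and is empty after the third.
- Under $d^3$, it accumulates the production in excess of $(U,0,U)$. This excess totals $C+B\le U$ and is consumed in the last period.

Thus a plan of cost at most $K$ exists if and only if $c(S)=B$ for some $S$.

**(c)** Let $H=2C$ and $U=2(NH+B)$, and use $2N+4$ blocks. Block $j$ has nominal demands $(U/2,h_j,e_j)$ and deviations $(U/2,0,0)$, where:

| block $j$ | $2$ | $2i+1$, $1\le i\le N$ | $2i$, $2\le i\le N$ | $2N+2$ | $1,\ 2N+3,\ 2N+4$ |
|---|---|---|---|---|---|
| $h_j$ | $H/2$ | $H$ | $H$ | $H/2+B$ | $0$ |
| $e_j$ | $0$ | $c_i$ | $0$ | $0$ | $0$ |

Put $K=\bar d(T)+NH+(B+C)/2$, and give block $j$ the setup costs $(0,K+1,e_j/2)$.

Let $\xi_t=q[1,t]-\bar d[1,t]$, and regard period 0 as block 0. For $s<t$, condition (1) on $[s+1,t]$ says that $\xi_t\ge\xi_s$ if the block of $t$ comes at least two after the block of $s$. For all other pairs, it follows from $\xi_t-\xi_s\ge-U/2$.

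For $S\subseteq\{1,\dots,N\}$, let $\ell_j=h_j+e_j$ if $j=2i+1$ with $i\in S$, and $\ell_j=h_j$ otherwise. Set $M_0=M_1=0$ and $M_j=M_{j-2}+\ell_j$ for $2\le j\le2N+2$. Then $M_{2N+1}=NH+c(S)$ and $M_{2N+2}=NH+B$.

A plan of cost at most $K$ has no middle setups. Let $S$ be the set of those $i$ for which it has no setup in the last period of block $2i+1$. Within block $j$, the value $\xi$ falls by $\ell_j$ after the first period, yet it never goes below a value taken in blocks $0,\dots,j-2$. By induction, $\xi_{3j-2}\ge M_j$ for $2\le j\le2N+2$. Hence $\xi_n\ge NH+\max\{B,c(S)\}$. By (2), the cost is at least $K+|c(S)-B|/2$, so $c(S)=B$.

Conversely, let $c(S)=B$ and set $M_{2N+3}=M_{2N+4}=NH+B$. For $1\le i\le N$, we have $M_{2i}=(i-\frac12)H$ and $iH\le M_{2i+1}\le iH+H/2$. It follows that the whole sequence $M$ is nondecreasing.

Produce $c_i$ in the last period of block $2i+1$ for each $i\notin S$. In the first period of each block $j$, produce the amount that makes $\xi_{3j-2}=M_j$, and produce nothing else. Then $\xi=0$ in block 1, and $M_{j-2}\le\xi\le M_j$ in each block $j\ge2$. In particular, the amounts are nonnegative and $0\le\xi\le U/2$ throughout. The plan satisfies (1) and costs $K$. □

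**Corollary 1.** *Unless P = NP, LS-VENT has no fully polynomial approximation scheme, and it has no polynomial time reduction to deterministic lot sizing without production bounds.*

*Proof.* The optima in Theorem 2(a) are polynomially bounded integers, and the deterministic problem is in P [Lov73]. □

## 4 An approximation scheme

**Theorem 3.** *Assume that linear functions can be maximized over $D$ in polynomial time, with rational optimal values. For every $\varepsilon>0$, a feasible solution to LS-VENT of cost at most $(1+\varepsilon)$ times the optimum can be found in time $\sigma^{\mathrm{poly}(1/\varepsilon)}$, where $\sigma$ is the input size.*

Define $g_t(0)=0$ and $g_t(x)=b_t+a_t\max\{x,\underline Q_t\}$ for $x>0$. Producing more never violates (1), so LS-VENT is equivalent to

$$\min\Big\{g(x)=\sum_{t\in T} g_t(x_t):\ x\ge0,\ x(I)\ge R_I\text{ for all intervals }I\Big\}.\tag{3}$$

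We use only that each $g_t$ is nondecreasing and satisfies $g_t(\rho x)\le\rho g_t(x)$ for $\rho\ge1$.

The difficulty is that one period can lie in requirements of many different magnitudes, and a dynamic program would have to track them all. We show that, after discarding nearly redundant requirements, each remaining one is almost met between two lots of size comparable to it. Only constantly many lots then matter at each end of a subproblem.

We may assume that $1/\varepsilon\ge10$ is an integer and that some requirement is positive. It suffices to prove a ratio of $1+O(\varepsilon)$. We use the constants

$$c=\Big\lceil\log_2\frac{16}{\varepsilon}\Big\rceil,\quad\kappa=\frac{4c}{\varepsilon},\quad\delta=\frac{\varepsilon}{6\kappa},\quad M=\frac1{\varepsilon\delta}+1,\quad\eta=\frac{\varepsilon^2}{6M^2},\quad\gamma=\eta\delta.$$

Both $M$ and $1/\gamma$ are integers bounded by a polynomial in $1/\varepsilon$.

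### 4.1 Essential intervals

Process the intervals by increasing length. Let $\nu(I)\ge0$ be the largest total requirement of pairwise disjoint essential intervals strictly contained in $I$. Declare $I$ *essential* if $R_I>(1+\varepsilon)\nu(I)$. Computing $\nu(I)$ is a weighted interval scheduling problem, so this takes polynomial time. By construction, for $x\ge0$ and $\rho>0$,

$$x(I)\ge\rho R_I\ \text{ for all essential }I\quad\Longrightarrow\quad x(I)\ge\frac{\rho R_I}{1+\varepsilon}\ \text{ for all }I.\tag{4}$$

The *scale* of an essential interval $I$ is $\lfloor\log_2R_I\rfloor$.

**Lemma 1.** *Let $x$ be feasible for (3). Let $\mathcal F$ be a family of essential subintervals of an interval $Z$, in which members of equal scale are disjoint. Then $\sum_{I\in\mathcal F}R_I\le\kappa\,x(Z)$.*

*Proof.* Split $\mathcal F$ into $c$ classes according to the scale modulo $c$. Scan one class by increasing scale while maintaining a disjoint family: insert each $I$, and delete the members that meet it.

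Every deleted $J$ has a scale lower by at least $c$, so $R_J\le2^{1-c}R_I\le\varepsilon R_I/8$. The deleted intervals inside $I$ have total requirement at most $\nu(I)<R_I/(1+\varepsilon)$. At most two others are deleted, since each contains an end of $I$. The total requirement of the maintained family therefore grows by at least

$$R_I\Big(1-\frac1{1+\varepsilon}-\frac\varepsilon4\Big)\ge\frac\varepsilon4R_I.$$

At the end, this total is at most $x(Z)$. Summing over the $c$ classes proves the lemma. □

### 4.2 Structured solutions

Let $x^*$ be optimal for (3). Define the *price* $p_t=g_t(x^*_t)/x^*_t$ if $x^*_t>0$, and $p_t=\infty$ otherwise. Let $p(I)=\min_{t\in I}p_t$. We will increase $x^*$ only on its support. For any vector $x\ge x^*$ obtained in this way,

$$g(x)\le p\cdot x:=\sum_{t:\,x^*_t>0}p_tx_t,\qquad\text{and}\qquad p\cdot x^*=g(x^*).$$

For $\theta\ge0$, a *θ-zone* is a maximal interval in which all prices exceed $\theta$. We have

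$$p\cdot x=\int_0^\infty\sum_{\theta\text{-zones }Z}x(Z)\,d\theta,\qquad p(I)=\int_0^\infty\mathbf 1[I\text{ lies in a }\theta\text{-zone}]\,d\theta.\tag{5}$$

We first place one sizeable lot in every essential interval.

**Lemma 2.** *There is $y\ge x^*$ with the same support such that $p\cdot y\le(1+\varepsilon)\,p\cdot x^*$ and every essential $I$ contains a period $m$ with $y_m\ge\delta R_I$.*

*Proof.* Order the periods by increasing price, breaking ties arbitrarily, and denote this order by $\prec$. Let $m(I)$ be the least period of $I$. For each scale, scan the essential intervals of that scale in decreasing order of $m(I)$. Select an interval if it is disjoint from those of the same scale selected so far.

A selected $I$ has up to three *anchors*: $m(I)$ and, on each side of $I$, the nearest period $t$ with $t\prec m(I)$, if there is one. Add $2\delta R_I$ to each anchor, and call the resulting vector $y$. The anchors have price at most $p(I)$, which is finite because $x^*(I)>0$.

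Every essential $J$ meets a selected $I$ of the same scale with $m(J)\preceq m(I)$. If $m(J)\in I$, then $m(J)=m(I)$. Otherwise $J$ extends from $I$ to $m(J)\prec m(I)$, and so it contains the anchor on that side. In both cases, $J$ contains a period with $y_m\ge2\delta R_I\ge\delta R_J$.

Finally, apply Lemma 1 to the selected intervals in each θ-zone, and integrate using (5):

$$p\cdot(y-x^*)\le6\delta\sum_{I\text{ selected}}R_I\,p(I)\le6\delta\kappa\;p\cdot x^*=\varepsilon\,p\cdot x^*.\qquad\square$$

Given a vector $x$, call $t\in I$ *large for $I$* if $x_t\ge\gamma R_I$. The *core* of $I$ is the interval from its first to its last large period.

**Lemma 3.** *There is $x'\ge y$ with the same support such that $p\cdot x'\le(1+\varepsilon)\,p\cdot y$ and, for every essential $I$, the core of $I$ with respect to $x'$ carries at least $(1-6\varepsilon)R_I$ units of $x'$.*

*Proof.* Let $y_m>0$. Moving right from $m+1$, cut the horizon into consecutive segments, closing each as soon as it carries at least $\varepsilon y_m$ units of $y$. Discard an unfinished last segment, and keep at most the first $M$. Do the same to the left. These are the *segments of $m$*. For every $m$ and every segment of $m$, add $\eta y_m$ to a cheapest period of the segment. This defines $x'$.

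*Cores.* Let $I$ be essential, and take $m\in I$ with $y_m\ge\delta R_I$. The period $m$ is large for $I$, and so is every period of $I$ that received an addition from $m$. If the core carries at least $R_I$ units of $y$, we are done. Assume otherwise; in particular, $y_m<R_I$.

Let $t$ be the last period of the core, and let $I^+$ be the part of $I$ after $t$. Suppose that $y(I^+)\ge3\varepsilon y_m$. Since $y[m+1,t]<R_I\le(M-1)\varepsilon y_m$, period $t+1$ lies in one of the first $M-1$ segments to the right of $m$. Each period of $I^+$ carries less than $\gamma R_I\le\varepsilon y_m$, so that segment takes less than $2\varepsilon y_m$ from $I^+$. The next segment of $m$ then lies entirely in $I^+$ and contains a large period, a contradiction.

Thus $y(I^+)<3\varepsilon y_m<3\varepsilon R_I$. The same holds on the left, and $y(I)\ge R_I$ gives the claim.

*Cost.* Fix a θ-zone $Z$. We bound the sum of $y_m$ over all pairs $(m,A)$ in which $A\subseteq Z$ is a segment of $m$. The pairs with $m\in Z$ contribute at most $2My(Z)$.

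Let $\mathcal M$ be the set of periods to the left of $Z$ that have a segment in $Z$. Each $m\in\mathcal M$ satisfies $\varepsilon y_m\le y(Z)$. If $m_0$ is the leftmost of them, the others lie in the first $M-1$ segments to the right of $m_0$. In each of these segments, the periods other than the last carry less than $\varepsilon y_{m_0}\le y(Z)$ in total. The last period, if it belongs to $\mathcal M$, carries at most $y(Z)/\varepsilon$. Hence

$$\sum_{m\in\mathcal M}y_m\le\frac{y(Z)}\varepsilon+(M-1)\frac{2y(Z)}\varepsilon\le\frac{2M}\varepsilon\,y(Z).$$

Each $m\in\mathcal M$ occurs in at most $M$ pairs, and the right side of $Z$ is symmetric. The sum over all pairs is therefore at most $(2M+4M^2/\varepsilon)\,y(Z)\le(6M^2/\varepsilon)\,y(Z)$. By (5),

$$p\cdot(x'-y)=\eta\sum_{(m,A)}y_m\,p(A)\le\eta\,\frac{6M^2}\varepsilon\;p\cdot y=\varepsilon\,p\cdot y.\qquad\square$$

Let $R_{\min}$ and $R_{\max}$ be the smallest and largest essential requirements, and let $\mu=\gamma R_{\min}/n$. Let $V$ consist of 0 and of the numbers $\mu(1+\varepsilon)^j\le(1+\varepsilon)R_{\max}$ with integer $j\ge0$.

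**Lemma 4.** *There is $x\in V^T$ with $g(x)\le(1+\varepsilon)^3g(x^*)$ such that, for every essential $I$, the core of $I$ with respect to $x$ carries at least $(1-7\varepsilon)R_I$ units of $x$.*

*Proof.* In $x'$, replace the entries below $\mu$ by 0. Cap the others at $R_{\max}$ and round them up to $V$. The cost grows by a factor of at most $1+\varepsilon$. Large periods remain large, so cores can only grow. The old core of $I$ either contains a capped entry, which alone is at least $R_I$, or loses at most $n\mu\le\varepsilon R_I$ units. □

### 4.3 The dynamic program

Let $\lambda=1+\varepsilon/n$. Let $\Omega$ consist of 0 and of the numbers $\mu\lambda^j\le n\max V$ with integer $j\ge0$. Put

$$L=1+\frac2\gamma\Big(1+\big\lfloor\log_{1+\varepsilon}(1/\gamma)\big\rfloor\Big).$$

A *list* for an interval $J$ is a set of at most $L$ pairs $(I,\omega)$, where $I$ is a nonempty prefix or suffix of $J$ and $\omega\in\Omega$. Such a pair asks for approximately $\omega$ units to be produced in $I$.

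A *split* of $J$ consists of a period $m\in J$, a value $v\in V$, and lists $\Lambda^-$ and $\Lambda^+$ for the parts $J^-$ and $J^+$ of $J$ before and after $m$. It credits an interval $I\subseteq J$ with

$$G(I)=v\,\mathbf 1[m\in I]+\max\{\omega:(I',\omega)\in\Lambda^-,\ I'\subseteq I\}+\max\{\omega:(I',\omega)\in\Lambda^+,\ I'\subseteq I\},$$

where an empty maximum is 0. The split is *admissible* for $(J,\Lambda)$ if:

1. $\lambda G(I)\ge\omega$ for all $(I,\omega)\in\Lambda$;
2. $\lambda G(I)\ge(1-7\varepsilon)R_I$ for all essential $I$ with $m\in I\subseteq J$.

Set $F(\emptyset,\emptyset)=0$ and

$$F(J,\Lambda)=\min\{g_m(v)+F(J^-,\Lambda^-)+F(J^+,\Lambda^+)\},$$

where the minimum is over the admissible splits, and is $\infty$ if there are none.

**Lemma 5.** *We have $F(T,\emptyset)\le(1+\varepsilon)^3g(x^*)$. The vector $\tilde x$ obtained by tracing back the recursion satisfies $\tilde x(I)\ge\lambda^{-n}(1-7\varepsilon)R_I$ for all essential $I$.*

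*Proof.* For the second claim, we show by induction that the vector associated with a finite value $F(J,\Lambda)$ satisfies

- $\tilde x(I)\ge\lambda^{-|J|}\omega$ for all $(I,\omega)\in\Lambda$, and
- $\tilde x(I)\ge\lambda^{-|J|}(1-7\varepsilon)R_I$ for all essential $I\subseteq J$.

The hypothesis for $J^-$ and $J^+$ gives $\tilde x(I)\ge\lambda^{1-|J|}G(I)$ for every interval $I\subseteq J$. Conditions 1 and 2 then cover the listed pairs and the essential intervals containing $m$. Every other essential interval lies in $J^-$ or in $J^+$.

For the first claim, take $x$ from Lemma 4. Call $t\in J$ *left-exposed in $J$* if

- $x_t>0$ and $x_t\ge\gamma\max_{i\in J}x_i$, and
- fewer than $1/\gamma$ periods of $J$ before $t$ have value at least $x_t$.

Define *right-exposed* symmetrically. An exposed period remains exposed in every subinterval of $J$ that contains it. The left-exposed periods take at most $1+\lfloor\log_{1+\varepsilon}(1/\gamma)\rfloor$ distinct values, each at most $1/\gamma$ times, and the same holds on the right.

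Let $\Lambda(J)$ list $J$ itself, the prefixes ending at left-exposed periods, and the suffixes starting at right-exposed periods. Pair each such $I$ with $x(I)$ rounded down to $\Omega$, which loses a factor of at most $\lambda$. This list has at most $L$ pairs. Set $\Lambda(\emptyset)=\emptyset$.

Split $J$ at a period $m$ maximizing $x_m$, with $v=x_m$ and $\Lambda^\pm=\Lambda(J^\pm)$. We show that this split is admissible for $(J,\Lambda(J))$.

If $(I,\omega)\in\Lambda(J)$, then each of $I\cap J^-$ and $I\cap J^+$ is empty or listed in the corresponding part, because exposure is inherited. Hence $\lambda G(I)\ge x(I)\ge\omega$, which is Condition 1.

For Condition 2, let $I$ be essential with $m\in I\subseteq J$. If $x_m\ge R_I$, then $G(I)\ge R_I$. Otherwise, every period that is large for $I$ has value at least $\gamma x_m$. Let $t$ be the $(1/\gamma)$-th large period of $I$ to the right of $m$. If there are fewer, let $t$ be the last one, and if there are none, let $t=m$. Define $s$ symmetrically on the left.

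If $t\ne m$, every period of $J^+$ before $t$ with value at least $x_t$ is large for $I$. So there are fewer than $1/\gamma$ of them, and $t$ is left-exposed in $J^+$. Likewise, $s$ is right-exposed in $J^-$ unless $s=m$. It follows that $\lambda G(I)\ge x[s,t]$. The interval $[s,t]$ contains either $1/\gamma$ large periods, which together carry at least $R_I$, or the whole core of $I$. In both cases $x[s,t]\ge(1-7\varepsilon)R_I$.

By induction, $F(J,\Lambda(J))\le\sum_{t\in J}g_t(x_t)$. Hence $F(T,\emptyset)\le F(T,\Lambda(T))\le g(x)$. □

*Proof of Theorem 3.* Compute the requirements, the essential intervals and $\tilde x$. Multiply $\tilde x$ by $(1+\varepsilon)\lambda^n/(1-7\varepsilon)$. By Lemma 5 and (4), the result is feasible for (3). Its cost is at most

$$\frac{(1+\varepsilon)^4e^{\varepsilon}}{1-7\varepsilon}\,g(x^*)=(1+O(\varepsilon))\,g(x^*).$$

Raising each positive entry to at least $\underline Q_t$ gives a plan for LS-VENT of the same cost.

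The sizes of $V$ and $\Omega$, and the encoding lengths of their elements, are polynomial in $\sigma$ and $1/\varepsilon$. Each interval has at most $(2n|\Omega|+1)^L$ lists, and $L$ is polynomial in $1/\varepsilon$. Enumerating all states and splits therefore takes time $\sigma^{\mathrm{poly}(1/\varepsilon)}$. □

## 5 Application to heat and power cogeneration

In the cogeneration model of [CKS16], storage is free. Up to a constant, the objective is $\sum_t(a_tq_t+b_tz_t)$, where $a_t$ is the fuel cost of a unit of heat minus the value of the power generated with it. Adding a cooler to that model gives LS-VENT with an upper bound on the production.

Proposition 1 does not depend on such bounds or on the signs of the costs. The plant with a cooler therefore has a mixed-integer formulation with $O(n^2)$ constraints, whatever the size of $D$. Theorem 2 also remains valid with a constant production bound, chosen large enough for the plans constructed in its proof. Thus, unless P = NP, no specialized polynomial algorithm can replace that formulation in general.

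Theorems 1 and 3, under their stated assumptions, apply when the production bound can be dropped and all $a_t$ and $b_t$ are nonnegative. The guarantee of Theorem 3 then refers to the objective without its constant term.

## 6 Concluding remarks

Venting replaces the single modified demand vector of [CKS16] by one requirement for each interval of periods. With a constant tank size, nonnegative demands and no production bounds, the resulting problem is polynomial for two scenarios and NP-hard for three. For general uncertainty sets with polynomial time linear optimization, it has a PTAS and, unless P = NP, no fully polynomial scheme.

The exponent of our scheme is large, so its interest is theoretical. Its analysis enlarges individual lots, and therefore does not extend as it stands to upper bounds on the production. We leave open the approximability with such bounds or with worst case storage costs, as well as the exact complexity for Γ = 1.

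## References

- [AK08] A. Atamtürk and S. Küçükyavuz. An $O(n^2)$ algorithm for lot sizing with inventory bounds and fixed costs. *Operations Research Letters*, 36(3):297–299, 2008.
- [AMPR26] M. Alimi, T. Mömke, A. Popa, and M. Ruderer. NP-hardness and a PTAS for maximum interval multicover, with applications to dense subgraphs. arXiv:2611.04889, 2026.
- [BCES06] N. Bansal, A. Chakrabarti, A. Epstein, and B. Schieber. A quasi-PTAS for unsplittable flow on line graphs. In *Proc. STOC*, 2006.
- [BS04] D. Bertsimas and M. Sim. The price of robustness. *Operations Research*, 52(1):35–53, 2004.
- [BT06] D. Bertsimas and A. Thiele. A robust optimization approach to inventory theory. *Operations Research*, 54(1):150–168, 2006.
- [CGK10] D. Chakrabarty, E. Grant, and J. Könemann. On column-restricted and priority covering integer programs. In *Proc. IPCO*, 2010. arXiv:1003.1507.
- [CGKS12] T. M. Chan, E. Grant, J. Könemann, and M. Sharpe. Weighted capacitated, priority, and geometric set cover via improved quasi-uniform sampling. In *Proc. SODA*, 2012.
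- [CKS16] S. Coniglio, A. M. C. A. Koster, and N. Spiekermann. On robust lot sizing problems with storage deterioration, with applications to heat and power cogeneration. In *Proc. ISCO*, pages 26–37, 2016.
- [CKS18] S. Coniglio, A. M. C. A. Koster, and N. Spiekermann. Lot sizing with storage losses under demand uncertainty. *Journal of Combinatorial Optimization*, 36, 2018.
- [GJ79] M. R. Garey and D. S. Johnson. *Computers and Intractability*. Freeman, 1979.
- [Lin52] D. V. Lindley. The theory of queues with a single server. *Proceedings of the Cambridge Philosophical Society*, 48(2):277–289, 1952.
- [Lov73] S. F. Love. Bounded production and inventory models with piecewise concave costs. *Management Science*, 20(3):313–318, 1973.
- [PKP16] S.-L. Phouratsamay, S. Kedad-Sidhoum, and F. Pascual. Two-level lot-sizing with inventory bounds. arXiv:1604.02278, 2016.
- [Vui80] J. Vuillemin. A unifying look at data structures. *Communications of the ACM*, 23(4):229–239, 1980.
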